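\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\diag}{diag}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ZZpe}{\ZZ_{p^e}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Fzfe}{\F[z]/(f^e)}
\newcommand{\nxn}{{n\times n}}
\newcommand{\tr}{{\mathsf{T}}}

\title{Short Proofs for Black-Box Smith Forms\\ Over $\Fzfe$ and $\ZZ/p^e\ZZ$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elsheikh, Giesbrecht, Novocin and Saunders stated Monte Carlo complexity bounds for the Smith form of an $\nxn$ black-box matrix over two families of local rings. We derive both bounds from one elementary lemma about a random Hankel matrix with an extra random row. The proof uses no ring extensions, no determinantal divisors, and no outside results on preconditioning, rank or nullspace computation.

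Over $\Fzfe$, let $f$ be irreducible of degree $d$, and let a matrix-vector product cost $\eta\ge nde$ operations in the field $\F$. The Smith form is then found with $\softO(\eta de^2n)$ operations and storage for $\bigO(nde)$ field elements.

Over $\ZZ/p^e\ZZ$, with $p$ prime, let a product modulo $p^j$ cost $\softO(\mu j\log p)$ bit operations for each $j\le e$, where $\mu\ge n$. If $r$ invariant factors are nonzero and $k$ of these are nonunits, the Smith form is found with $\softO((k+1)(r+1)\mu e\log p)$ bit operations and storage for $\bigO(n+k^2)$ ring elements. This second algorithm differs from the original, one step of which fails as printed.
\end{abstract}

\section{Introduction}

This paper concerns the Smith form of a matrix that is available only as a \emph{black-box}, that is, as a procedure for multiplying it by a vector. The model is the usual one for sparse matrices, where elimination would cause fill-in.

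The coefficient ring is either $\Fzfe$, for a field $\F$ and a monic irreducible $f$ of degree $d$, or $\ZZpe=\ZZ/p^e\ZZ$, for a prime $p$. Write $\pi$ for $f$ or $p$. Every $\nxn$ matrix over such a ring factors as $A=USV$, with $U,V$ invertible and a unique
\begin{equation}\label{eq:smith}
S=\diag(\underbrace{1,\dots,1}_{r_0},\underbrace{\pi,\dots,\pi}_{r_1},\dots,
\underbrace{\pi^{e-1},\dots,\pi^{e-1}}_{r_{e-1}},0,\dots,0)
\end{equation}
\citep{Kap49}.

\begin{definition}
The diagonal entries $s_1(A),\dots,s_n(A)$ of the \emph{Smith form} $S$ are the \emph{invariant factors} of $A$. Those other than $0$ and $1$ are \emph{nontrivial}. We put $k=r_1+\dots+r_{e-1}$ and $r=r_0+k$.
\end{definition}

\citet{EGNS12} give one main theorem for each ring; see also \citet{Els17}. In the numbering of the arXiv version, their Theorem~8 finds the $r_i$ over $\Fzfe$ in time $\softO(\eta de^2n)$ and space $\bigO(nde)$, where $\eta$ is the cost of the black-box. Their Theorem~16 states time $\softO(\ell k(k^{\omega-2}+\mu))$ and space $\bigO(k\ell)$ over $\ZZpe$. Here $\mu$ is the cost of the black-box, $\ell\ge r$ is supplied with the input, $\omega$ is the exponent of matrix multiplication, and a factor $\softO(e\log p)$ is suppressed.

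Both theorems import a black-box rank algorithm over fields. Over small fields the standard ones need either a field extension \citep{KS91,Chen02} or a sparse conditioner with a lengthy analysis \citep{Wie86,Ebe16}. The second theorem also imports nullspace sampling and a fast dense Smith form algorithm. Its dimension reduction rests on a lemma of \citet{Gie01} about the content of Toeplitz minors, on the Cauchy--Binet formula and determinantal divisors, and, for small $p$, on Galois rings.

The closest later work is by \citet{Gie26}. For $e=2$ he removes the unit invariant factors by a Schur complement, which is applied to vectors by Hensel lifting. With block projections, rank-profile conditioners and Galois rings he reaches $\softO(n^{3-1/(\omega-1)})$ ring operations for sparse matrices. This is faster than the bounds considered here when $k$ is large.

\medskip\noindent\textbf{Contribution.}
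We prove both complexity bounds, as Theorems~\ref{thm:poly} and~\ref{thm:int}, without the tools just listed. A single conditioner, analysed in Lemma~\ref{lem:cond}, gives the rank over every field and the dimension reduction for every prime. It succeeds only with constant probability. That is enough, because its errors all go in one direction and the best of several trials can be kept.

Over $\Fzfe$ we keep the reduction to ranks of \citet{EGNS12}, shorten its proof, and prove the rank bound it needs. Over $\ZZpe$ we use a different algorithm, since the nullspace step of theirs fails as printed (Section~\ref{sec:wedd}). The new one needs no bound $\ell$, and it replaces $k\ell$ by $k^2$ in the space bound.

The ingredients are largely classical. Lemma~\ref{lem:minpoly}, the binary search for the rank, and the completion of a conditioner by dense random rows are due to \citet{Wie86}. The finite case of Lemma~\ref{lem:cond} uses the fact that convolution is a universal hash function \citep{MNT93}, and the infinite case is a leading-term argument in the manner of \citet{KS91}. Lemma~\ref{lem:wedd} is the rank reduction of Wedderburn and Guttman \citep[see][]{CFG95}, and it plays the role of the Schur complement in \citet{Gie26}. Lemma~\ref{lem:solve} is a standard recursive form of the lifting of \citet{Dix82}. Taking gcds over random projections is familiar from \citet{Gie01} and \citet{SW04}.

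\medskip\noindent\textbf{Notation.}
An algorithm is \emph{Monte Carlo} if, for any prescribed $\varepsilon>0$, it returns the right answer within the stated bounds with probability at least $1-\varepsilon$. The symbol $\softO$ hides powers of the logarithms of $n$, $d$, $e$, $\log p$ and $1/\varepsilon$. By a union bound, polynomially many Monte Carlo calls may therefore all be assumed correct. Storage bounds exclude counters and the workspace of the black-box.

Besides~\eqref{eq:smith}, we take two facts from the literature.
\begin{enumerate}[itemsep=0pt,label=(\alph*)]
\item Polynomials of degree $n$ over a commutative ring can be multiplied, and divided by monic polynomials, with $\softO(n)$ operations. Products, quotients and extended gcds of $n$-bit integers take $\softO(n)$ bit operations \citep{CK91,GG13}. Working on blocks of length $n/\log^c n$ keeps the storage to $\bigO(n)$.
\item If a sequence over a field satisfies a linear recurrence of order at most $m$, its minimal polynomial can be found from its first $2m$ terms with $\bigO(m^2)$ operations and $\bigO(m)$ storage \citep{Mas69}.
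\end{enumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:poly} introduces the conditioner and treats $\Fzfe$. Section~\ref{sec:int} treats $\ZZpe$, and Section~\ref{sec:concl} concludes.

\section{Smith form over $\Fzfe$}\label{sec:poly}

The multiplicities $r_i$ are second differences of ranks over $\F$. We show this first, and then compute the ranks.

\subsection{From multiplicities to ranks}

\begin{lemma}\label{lem:diff}
Let $A$ be an $\nxn$ matrix over $\Fzfe$. For $1\le j\le e$, let $\rho_j$ be the rank of the $\F$-linear map that $A$ induces on $(\F[z]/(f^j))^n$, and put $\rho_0=\rho_{-1}=0$. Then
\begin{equation}\label{eq:diff}
r_j=(\rho_{j+1}-2\rho_j+\rho_{j-1})/d\qquad(0\le j<e).
\end{equation}
\end{lemma}
\begin{proof}
In $A=USV$ the factors $U$ and $V$ induce bijections, so we may take $A=S$. For $i<j$, the multiples of $f^i$ in $\F[z]/(f^j)$ form a space of dimension $d(j-i)$. Hence $\rho_j=d\sum_{i<j}(j-i)r_i$, and $\rho_{j+1}-\rho_j=d(r_0+\dots+r_j)$.
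\end{proof}

\subsection{Black-box rank over any field}

\begin{definition}\label{def:cond}
For $1\le m\le n$, an $m\times n$ \emph{conditioner} is a random matrix $P$ with
\[
P_{ij}=t_{i+j}\quad(i<m),\qquad P_{mj}=w_j,
\]
where the $t$'s and $w$'s are independent and uniform in a set $\Sigma$. Over a finite field, $\Sigma$ is the field. Over an infinite field, it is any set of $2n$ elements. Over $\ZZpe$, it is $\{0,\dots,p-1\}$.
\end{definition}

A conditioner is stored in $\bigO(n)$ ring elements. Applying it or its transpose to a vector takes one polynomial product and $\bigO(n)$ further operations, so $\softO(n)$ in all.

\begin{lemma}\label{lem:cond}
If $W\in\F^{n\times m}$ has rank $m$ and $P$ is an $m\times n$ conditioner, then $PW$ is nonsingular with probability at least $1/4$.
\end{lemma}
\begin{proof}
Suppose $\F$ has $q$ elements, and let $H$ consist of the first $m-1$ rows of $P$. Fix a nonzero $y\in\F^{m-1}$, with last nonzero entry $y_a$. Coordinate $j$ of $y^\tr H$ is $y_at_{a+j}$ plus a combination of earlier $t$'s. So $y^\tr H$ is uniform in $\F^n$, and $y^\tr HW$ is uniform in $\F^m$. There are fewer than $q^{m-1}$ choices of $y$, so the rows of $HW$ are dependent with probability less than $1/q$. If they are independent, the last row of $PW$, which is uniform and independent of $H$, avoids their span with probability $1-1/q$. Finally, $(1-1/q)^2\ge1/4$.

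Suppose $\F$ is infinite. After column operations, the last nonzero entry of column $j$ of $W$ is a $1$ in row $n_j$, where $n_1<\dots<n_m$. Let $D_j$ be the determinant of the leading $j\times j$ block of $PW$, with $D_0=1$. In that block the variable $x=P_{j,n_j}$ occurs only in position $(j,j)$. Thus $D_j=xD_{j-1}+E$, where neither $D_{j-1}$ nor $E$ involves $x$. The event $D_{j-1}\ne0=D_j$ therefore has probability at most $1/(2n)$, and $D_m=0$ has probability at most $1/2$.
\end{proof}

We test for nonsingularity by looking at the constant term of the minimal polynomial.

\begin{lemma}[Wiedemann]\label{lem:minpoly}
A Monte Carlo algorithm finds the minimal polynomial $g$ of $M\in\F^{m\times m}$ with $\softO(m)$ products by $M$, $\softO(m^2)$ further operations and $\bigO(m)$ storage.
\end{lemma}
\begin{proof}
For uniform $u,v\in\{0,1\}^m$, compute by (b) the minimal polynomial $g_{u,v}$ of the sequence $(u^\tr M^iv)_{i\ge0}$. It divides $g$. Let $h$ be an irreducible factor of $g$, so that $(g/h)(M)\ne0$. A nonzero linear form vanishes on at most half of $\{0,1\}^m$. Hence $u^\tr(g/h)(M)v\ne0$ with probability at least $1/4$, and then $g_{u,v}\nmid g/h$. As there are at most $m$ factors $h$, the lcm of $\bigO(\log(m/\varepsilon))$ independent $g_{u,v}$ equals $g$ with probability at least $1-\varepsilon$.
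\end{proof}

\begin{lemma}\label{lem:rank}
A Monte Carlo algorithm finds the rank $\rho$ of $B\in\F^\nxn$ with $\softO(\rho+1)$ products by $B$, $\softO((\rho+1)n)$ further operations and $\bigO(n)$ storage. If $\rho>0$, it also returns $\rho\times n$ conditioners $P,Q^\tr$ with $PBQ$ nonsingular, and the minimal polynomial of $PBQ$.
\end{lemma}
\begin{proof}
Draw independent $m\times n$ conditioners $P,Q^\tr$. If $m>\rho$, then $PBQ$ is singular. If $m\le\rho$, apply Lemma~\ref{lem:cond} to $Q^\tr$ and $m$ independent columns of $B^\tr$. With probability at least $1/4$, the matrix $BQ$ has rank $m$. A second application, to $P$ and $BQ$, shows that $PBQ$ is nonsingular with probability at least $1/16$.

Thus $\bigO(\log(n/\varepsilon))$ draws, each tested by Lemma~\ref{lem:minpoly}, decide whether $m\le\rho$. Try $m=1,2,4,\dots$, capped at $n$, until the answer is no or $m=n$. Then bisect, always keeping the last successful draw. This tests $\bigO(\log 2n)$ values of $m$, none above $2\rho+1$.
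\end{proof}

\begin{algorithm}\label{alg:poly}
Smith form over $\Fzfe$.\\
Input: a black-box for an $\nxn$ matrix $A$.\\
Output: the multiplicities $r_0,\dots,r_{e-1}$.
\begin{enumerate}[itemsep=0pt]
\item Compute $\rho_1,\dots,\rho_e$ by Lemma~\ref{lem:rank}.
\item Return the values given by~\eqref{eq:diff}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Let $\F$ be any field, and let the black-box cost $\eta\ge nde$ operations in $\F$. Then Algorithm~\ref{alg:poly} is a Monte Carlo algorithm for the Smith form of $A$. It uses $\softO(\eta de^2n)$ operations in $\F$ and stores $\bigO(nde)$ elements of $\F$.
\end{theorem}
\begin{proof}
Correctness is Lemma~\ref{lem:diff}. Each of the $e$ maps acts on a space of dimension at most $nde$. It is evaluated by calling the black-box and reducing modulo $f^j$, at cost $\eta+\softO(nde)=\softO(\eta)$. By Lemma~\ref{lem:rank}, its rank costs $\softO(nde\,\eta)$ operations and $\bigO(nde)$ storage.
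\end{proof}

\section{Smith form over $\ZZpe$}\label{sec:int}

We turn the ones of the Smith form into zeros, which leaves only $k$ nonzero invariant factors. We then compress the matrix to dimension about $k$ and eliminate. Recall that a square matrix over $\ZZpe$ is invertible exactly when it is nonsingular modulo $p$.

\subsection{Rank reduction method}\label{sec:wedd}

A small example shows what is needed. Over $\ZZ_8$, the matrix
\[
A=\begin{pmatrix}1&1\\0&4\end{pmatrix}
\]
has Smith form $\diag(1,4)$. After its dimension reduction, Algorithm~2 of \citet{EGNS12} takes an arbitrary lift $N'$ of a nullspace basis modulo $p$, and reads the nontrivial invariant factors from $AN'$. Here $N'=(1,1)^\tr$ is such a lift, but $AN'=(2,4)^\tr$ gives $2$ in place of $4$. So the ones have to be removed at full precision, as the next lemma does. In the example, $P=Q^\tr=(1,0)$ yields $A'=\diag(0,4)$.

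\begin{lemma}\label{lem:wedd}
Let $A\in\ZZpe^\nxn$ and $P,Q^\tr\in\ZZpe^{m\times n}$, and suppose $M=PAQ$ is invertible. Then the invariant factors of
\begin{equation}\label{eq:wedd}
A'=A-AQM^{-1}PA
\end{equation}
are those of $A$, with $m$ ones replaced by zeros.
\end{lemma}
\begin{proof}
We reduce
\[
\begin{pmatrix}M&PA\\AQ&A\end{pmatrix}
\]
in two ways. Subtracting $P$ times the second block row from the first, and then the second block column times $Q$ from the first, gives $\diag(0_m,A)$. Pivoting on $M$ gives $\diag(I_m,A')$. These two matrices therefore have the same Smith form.
\end{proof}

\subsection{Dimension reduction for every prime}

\begin{lemma}\label{lem:reduce}
Let $B\in\ZZpe^\nxn$, and let $P,Q^\tr$ be independent $m\times n$ conditioners.
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item For every outcome, $s_i(B)$ divides $s_i(PBQ)$ for all $i\le m$.
\item With probability at least $1/16$, $s_i(B)=s_i(PBQ)$ for all $i\le m$.
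\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $p^j\mid s_i(B)$, where $1\le j\le e$. Modulo $p^j$, the Smith decomposition factors $B$ through $\ZZ_{p^j}^{\,i-1}$. Then $PBQ$ factors through this module too, so its image modulo $p^j$ is generated by $i-1$ elements. That image is a direct sum of nonzero cyclic $p$-groups, one for each invariant factor of $PBQ$ not divisible by $p^j$. There are thus at most $i-1$ of these, and $p^j\mid s_i(PBQ)$.

(ii) Write the Smith decomposition as
\[
B=U\begin{pmatrix}S_1&0\\0&S_2\end{pmatrix}\begin{pmatrix}V_1\\V_2\end{pmatrix},
\]
where $S_1$ and $V_1$ have $m$ rows. Since $V_1$ has rank $m$ modulo $p$, Lemma~\ref{lem:cond} makes $V_1Q$ invertible with probability at least $1/4$. Fix such a $Q$. Each diagonal entry of $S_1$ divides all entries of $S_2$, so $S_2V_2Q(V_1Q)^{-1}=YS_1$ for some matrix $Y$. Therefore
\[
PBQ=(PW)\,S_1\,(V_1Q),\qquad\text{where } W=U\begin{pmatrix}I_m\\Y\end{pmatrix}.
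\]
The matrix $W$ has rank $m$ modulo $p$ and does not depend on $P$. By Lemma~\ref{lem:cond} again, $PW$ is invertible with probability at least $1/4$. In that case $S_1$ is the Smith form of $PBQ$.
\end{proof}

\subsection{Algorithm and cost}

\begin{definition}\label{def:cost}
A black-box for $A\in\ZZpe^\nxn$ has \emph{cost} $\mu\ge n$ if, for each $1\le j\le e$, it multiplies $A$ by a vector modulo $p^j$ in $\softO(\mu j\log p)$ bit operations.
\end{definition}

This covers the models in \citet{EGNS12}: a matrix with $\mu$ nonzero entries (stored in base $p$), a black-box using $\mu$ operations in $\ZZ_p$, and, for fixed $p$ and $e$, any black-box using $\bigO(\mu)$ ring operations.

To apply the matrix $A'$ of~\eqref{eq:wedd} to a vector, we must solve one system with $M$.

\begin{lemma}\label{lem:solve}
Let $A$ have a black-box of cost $\mu$, let $P,Q^\tr$ be $m\times n$ conditioners, and suppose $M=PAQ$ is invertible. Given the minimal polynomial $g$ of $M\bmod p$, we can solve $Mx=b$ with $\softO(m\mu e\log p)$ bit operations, storing $\bigO(n)$ elements of $\ZZpe$.
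\end{lemma}
\begin{proof}
Write $g(z)=g(0)(1-zh(z))$. Then $h(M)\equiv M^{-1}\pmod p$, so Horner's rule solves a system modulo $p$ in $\softO(m\mu\log p)$ bit operations. To solve modulo $p^j$ for $j>1$, put $a=\lceil j/2\rceil$, solve recursively
\[
Mx\equiv b\pmod{p^a},\qquad My\equiv(b-Mx)/p^a\pmod{p^{j-a}},
\]
and return $x+p^ay$. For $j=e$ the recursion has $e$ leaves and $\bigO(\log 2e)$ levels. The exponents on one level sum to at most $e$, so all the residuals together cost $\softO(\mu e\log p)$. The exponents along one branch sum to $\bigO(e)$, which bounds the storage.
\end{proof}

\begin{algorithm}\label{alg:int}
Smith form over $\ZZpe$.\\
Input: a black-box for an $\nxn$ matrix $A$, and an error bound $\varepsilon$.\\
Output: the multiplicities $r_0,\dots,r_{e-1}$.
\begin{enumerate}[itemsep=0pt]
\item Apply Lemma~\ref{lem:rank} to $A\bmod p$, with error bound $\varepsilon/2$, to find its rank $r_0$. Use the conditioners it returns, with entries in $\{0,\dots,p-1\}$, to define $A'$ by~\eqref{eq:wedd}. If $r_0=0$, let $A'=A$. The matrix $A'$ is never written out.
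\item For $m=1,2,4,\dots$, capped at $n$:
\begin{enumerate}[itemsep=0pt]
\item Repeat $\lceil16\ln(2n/\varepsilon)\rceil$ times: draw new $m\times n$ conditioners $P,Q^\tr$, form $PA'Q$ column by column, and find its Smith form by elimination.
\item For $i\le m$, let $\sigma_i$ be the gcd of the values $s_i(PA'Q)$ obtained. Leave the loop if $\sigma_m=0$ or $m=n$.
\end{enumerate}
\item Return $r_0$ and, for $0<j<e$, the number $r_j$ of the $\sigma_i$ that equal $p^j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:int}
Let $p$ be any prime, and let $A\in\ZZpe^\nxn$ have a black-box of cost $\mu\ge n$ in the sense of Definition~\ref{def:cost}. Suppose $A$ has $r$ nonzero invariant factors, of which $k$ are nontrivial. Then Algorithm~\ref{alg:int} is a Monte Carlo algorithm for the Smith form of $A$. It uses
\[
\softO\bigl((k+1)(r+1)\,\mu\,e\log p\bigr)
\]
bit operations and stores $\bigO(n+k^2)$ elements of $\ZZpe$.
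\end{theorem}
\begin{proof}
Suppose step~1 succeeds. By Lemma~\ref{lem:wedd}, the nonzero invariant factors of $A'$ are the $k$ nontrivial ones of $A$. By Lemma~\ref{lem:reduce}, a round of step~2 finds $\sigma_i=s_i(A')$ for all $i\le m$, except with probability at most $(15/16)^{16\ln(2n/\varepsilon)}\le\varepsilon/(2n)$. There are at most $n$ rounds, so step~1 and all rounds succeed with probability at least $1-\varepsilon$. The loop then ends at the first $m$ with $m>k$ or $m=n$. The output is correct, and $m\le2k+1$ throughout.

Step~1 costs $\softO((r_0+1)\mu\log p)$ bit operations. Step~2 makes $\softO(k+1)$ products by $A'$, and each costs $\softO((r_0+1)\mu e\log p)$ by Lemma~\ref{lem:solve}. In an elimination we always pivot on an entry of least $p$-adic valuation, which divides all remaining entries. One elimination thus costs $\softO(m^3e\log p)$, and this is within the bound because $k\le r$ and $k\le n\le\mu$. Apart from $\bigO(n)$ ring elements, we store one $m\times m$ matrix at a time.
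\end{proof}

For $k\ge1$ and any $\ell\ge r$, the time is $\softO(\ell k\mu)$ times the factor $e\log p$, and $k^2\le k\ell$. This gives the bounds of \citet[Theorem~16]{EGNS12}. The $\bigO(n)$ term in the storage is implicit there, since it is needed to call the black-box at all.

\section{Conclusion}\label{sec:concl}

Both bounds follow from Lemma~\ref{lem:cond}, Wiedemann's minimal polynomial computation and elementary matrix algebra. A constant probability of success suffices for the conditioner, so small fields and small primes need no separate treatment. Over $\ZZpe$ the running time still carries the factor $k$, and we do not settle whether it can be removed.

\end{document}
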